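\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Li}{L_{\psi^{-1}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\ind}{\mathbf{1}}

\title{Flow-based Conformal Prediction with an Inexact Flow:\\ The Sharp Rate of Conditional Coverage}
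\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flows trained by flow matching give prediction sets of flexible shape for multi-dimensional time series. The conditional coverage theorem of Lee, Xu and Xie for these sets leaves two questions open: (1) \textbf{how coverage depends on the error of the trained flow}, and (2) \textbf{whether the scores must be independent or mixing}. We answer both. We keep the trained flow and its nested sets, and choose the radius by simulating a stochastic differential equation built from the same vector field. Let $\cE^2$ be the excess flow matching loss and $\delta_T$ the error of the base predictor. For a Lipschitz trained field and any time series with finite second moments, coverage given the entire past is within $O(\cE\sqrt{\log(1/\cE)}+\delta_T)$ of its target. We prove that no non-randomized prediction set has a better worst-case dependence on $\cE$, logarithm included, and that the original radius has worst-case error of exact order $\cE^{2/3}$.
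\end{abstract}

\section{Introduction}

A prediction set for the next value of a time series is most useful when it is valid given what has already been observed. Conformal prediction (CP) guarantees coverage on average for exchangeable data. Informative conditional guarantees are impossible without further assumptions~\cite{lei}, so they are usually stated in terms of the accuracy of a fitted model. Ideally, that accuracy is measured by the loss on which the model is trained.

Much work has extended CP to dependent data. Xu and Xie~\cite{xu} and Xu, Jiang and Xie~\cite{xjx} bound the coverage gap when the noise is independent or mixing and the base predictor is accurate. Recent work gives sharper results for split CP~\cite{barber,zhai} and minimax rates for conditional score calibration~\cite{he}. For multi-dimensional outcomes, normalizing flows~\cite{contra} and flow matching~\cite{trace} provide scores that adapt to the shape of the data. Flow-based conformal prediction (FCP), due to Lee, Xu and Xie~\cite{fcp}, joins the two directions by pushing a Gaussian ball through a flow guided by the past. Their main result~\cite[Theorem 4.10]{fcp} bounds the conditional coverage gap, for i.i.d.\ scores, by a quantity of order
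\begin{equation}\label{eq:old}
\sqrt{\log T/T}+(d+\log T)^{1/4}\sqrt{\delta_T}.
\end{equation}
Here $T$ is the sample size, $d$ the outcome dimension, and $\delta_T$ the error of the base predictor. Under strong mixing the first term becomes $(\log T)^{2/3}T^{-1/3}$. Both bounds presuppose an accurate flow, and neither contains a term for its error.

Other results do account for model error. They use the total variation, Kolmogorov or Kullback--Leibler (KL) distance between true and fitted conditional laws~\cite{colombo,plassier,laplante}, or the distance to an oracle score~\cite{min}. To apply them to FCP, one must first control such a distance by the excess flow matching loss $\cE^2$. For the flow itself, Huang, Li and Huang~\cite{huang} show that Lipschitz fields allow a KL error that does not vanish. When both the true and the fitted field have Lipschitz divergence, their sharp KL bound gives a coverage gap $O(\cE^{1/2})$ through Pinsker's inequality. Wasserstein bounds~\cite{benton} give $O(\cE^{2/3})$ through Markov's inequality and anti-concentration. For stochastic samplers, Girsanov's theorem bounds KL by a reweighted loss~\cite{song,albergo}. That weight is unbounded at the data end of the path, so the loss used by FCP does not control it.

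In this work, we determine the best conditional coverage that the flow matching loss can certify. Its order is $\cE\sqrt{\log(1/\cE)}$, and it is attained by changing only the radius of FCP (Theorem~\ref{thm:main}). The bound needs no independence, mixing or stationarity, and no smoothness of the true conditional law. For an exact flow our set is the FCP set, and~\eqref{eq:old} improves to a dimension-free multiple of $\delta_T$. A matching lower bound holds for every non-randomized prediction set (Theorem~\ref{thm:lower}). In contrast, the FCP radius has worst-case gap of order $\cE^{2/3}$, and no radius that ignores the current context does better (Theorem~\ref{thm:fixed}). We also bound the gap of a flow trained on a single stationary trajectory, with no mixing condition (Corollary~\ref{cor:train}).

\section{Problem Setup}

We observe features $x_i$ and outcomes $y_i\in\R^d$ in sequence. A base predictor supplies a forecast $\hat y_i$, with residual $\hat\epsilon_i=y_i-\hat y_i$. The context $z_i$ collects the forecast and a window of recent features and residuals. Let $\cF_i$ be the $\sigma$-field of everything known just before $y_i$ is revealed, including $z_i$ and all trained models. For a prediction set $C$ at time $T+1$ and a level $\alpha\in(0,1)$, we study
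\[
\Gap(C)=\bigl|\PP(Y_{T+1}\in C\mid\cF_{T+1})-(1-\alpha)\bigr|.
\]
By the tower property, $\E[\Gap(C)\mid Z_{T+1}]$ bounds the gap conditional on the context, which is the quantity in~\cite{fcp}. Likewise, $\E\,\Gap(C)$ bounds the marginal gap.

We write $\hat\epsilon_{T+1}=\epsilon_{T+1}+\Delta_{T+1}$, where $\Delta_{T+1}$ is $\cF_{T+1}$-measurable. In the additive model of~\cite{fcp}, $\epsilon_{T+1}$ is the true noise and $\Delta_{T+1}$ is the error of the base predictor. Our results hold for every such decomposition, including $\Delta_{T+1}=0$. Let $q$ be the law of $\epsilon_{T+1}$ given $\cF_{T+1}$. We assume throughout that $q$ has a finite second moment.

The index $i$ counts observations, and $t\in[0,1]$ is the time of the flow. We write $\mu(\phi)=\int\phi\,d\mu$, and $\chi_d$ for the CDF of the norm of a standard Gaussian vector in $\R^d$.

\section{Method}

\subsection{Preliminary: Guided Flow and Its Error}

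FCP encodes the context as a guidance vector $h_{T+1}$ and feeds it to a trained vector field. We denote the resulting field by $\hat u_t(x)$. If classifier-free guidance is used, $\hat u$ is the field after guidance has been applied. Its flow solves
\[
\tfrac{d}{dt}\psi_t(x)=\hat u_t(\psi_t(x)),\qquad \psi_0(x)=x .
\]
We take the source law to be $\cN(0,I_d)$. The source $\cN(0,\gamma I_d)$ reduces to this case on dividing all residuals by $\sqrt\gamma$. The non-conformity score and its nested sets are
\[
S(x)=\|\psi_1^{-1}(x)\|,\qquad C(r)=\{y:S(y-\hat y_{T+1})\le r\}.
\]
FCP outputs $C(r_{1-\alpha})$, where $r_{1-\alpha}=\chi_d^{-1}(1-\alpha)$.

Given $\cF_{T+1}$, let $X_0\sim\cN(0,I_d)$ and $X_1\sim q$ be independent, and put $X_t=tX_1+(1-t)X_0$. The flow matching loss~\cite{lipman} of $\hat u$ is $\int_0^1\E\|\hat u_t(X_t)-(X_1-X_0)\|^2dt$. It is minimized by the exact field $u_t(x)=\E[X_1-X_0\mid X_t=x]$, and the excess over the minimum is
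\begin{equation}\label{eq:E}
\cE^2=\cE^2(\hat u)=\int_0^1\E\|\hat u_t(X_t)-u_t(X_t)\|^2\,dt .
\end{equation}
This $\cF_{T+1}$-measurable quantity includes the training error, the bias due to guidance, and the information lost by the encoder.

\subsection{Calibrating the Radius by Simulation}

\paragraph{Simulated residuals.}
With a standard Brownian motion $B$, we solve
\begin{equation}\label{eq:sde}
d\hat V_t=2t\,\hat u_t(\hat V_t/t)\,dt+\sqrt{2t(1-t)}\,dB_t,\qquad \hat V_0=0,
\end{equation}
and let $\hat q$ be the law of $\hat V_1$. The process $\hat V_t/t$ is the usual stochastic sampler of a flow matching model~\cite{albergo}, with the memoryless noise schedule of~\cite{adjoint}. The CDFs of the true and the simulated score are
\[
F(r)=q(S\le r),\qquad \hat F(r)=\hat q(S\le r).
\]

\paragraph{Prediction set.}
We output
\begin{equation}\label{eq:set}
\hat C=C(\hat r),\qquad \hat r=\inf\{r:\hat F(r)\ge1-\alpha\}.
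\end{equation}
Thus residuals are generated by~\eqref{eq:sde} and mapped back by the ODE, and the radius is a quantile of the resulting norms. This needs no retraining, no calibration data, and no knowledge of $\cE$. The set is still the image of a ball under the flow, so it is closed and connected.

Calibrating a score against a fitted conditional law is an established device~\cite{plassier,dheur,laplante}. What matters here is which law is used. Simulating the ODE would return $r_{1-\alpha}$. An error in the field that travels with the boundary of the set then acts for the whole time interval. Under~\eqref{eq:sde}, the noise carries trajectories out of any thin layer where the error is concentrated.

\section{Theory}

We first treat an exact flow, then prove the general bound, and then show that it cannot be improved. All proofs are in Appendix~\ref{app}.

\subsection{Marginal Coverage}

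\begin{assumption}[Lipschitz vector field]\label{a:lip}
The field $\hat u$ and its Jacobian in $x$ are continuous on $[0,1]\times\R^d$. For some $L_u\ge1$, we have $\|\hat u_t(x)-\hat u_t(x')\|\le L_u\|x-x'\|$ for all $t,x,x'$.
\end{assumption}

\begin{remark}
This is the condition used in~\cite[Assumption 4.1]{fcp} to define the flow. It concerns only the trained network. We let $\Li$ be a common Lipschitz constant of the maps $\psi_t^{-1}$. By Gronwall's inequality, $\Li=e^{L_u}$ is always valid.
\end{remark}

\begin{lemma}[Regularity of the simulated score]\label{lem:reg}
Under Assumption~\ref{a:lip}, $\hat q$ has a density and $\hat F$ is Lipschitz with constant at most $e^{7L_ud}$. In particular, $\hat F(\hat r)=1-\alpha$.
\end{lemma}

\begin{proposition}[Marginal coverage with an exact flow]\label{prop:exact}
Under Assumption~\ref{a:lip}, if $\cE=0$, then $\hat q=q$, $\hat F=F=\chi_d$, and $\hat C$ is the FCP set. If $\cE=0$ and $\Delta_{T+1}=0$ almost surely, its coverage is exactly $1-\alpha$, both marginally and conditionally.
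\end{proposition}

\subsection{Conditional Coverage}

\begin{assumption}[Lipschitz CDF]\label{a:cdf}
At least one of $F$ and $\hat F$ is $\kappa$-Lipschitz. We put $K=\kappa\Li$.
\end{assumption}

\begin{remark}
By Lemma~\ref{lem:reg}, Assumption~\ref{a:cdf} always holds for some $\kappa$ depending only on $L_u$ and $d$. Its role is to allow a better constant. The condition on $F$ is the conditional form of the Lipschitz condition in~\cite[Assumption 4.8]{fcp}. The condition on $\hat F$ involves only the network, and it allows $q$ to be singular.
\end{remark}

\begin{assumption}[Estimation quality]\label{a:est}
$\|\Delta_{T+1}\|\le\delta_T$.
\end{assumption}

\begin{theorem}[Conditional coverage bound with an inexact flow]\label{thm:main}
Under Assumptions~\ref{a:lip}, \ref{a:cdf} and~\ref{a:est}, almost surely
\begin{equation}\label{eq:main}
\sup_r\bigl|\PP(Y_{T+1}\in C(r)\mid\cF_{T+1})-\hat F(r)\bigr|\le\cR(\cE)+K\delta_T,
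\end{equation}
where $\cR(0)=0$ and
\[
\cR(\cE)=5\,\cE\sqrt{K\log\Bigl(1+\frac{K}{L_u^2\cE^2}\Bigr)}+18\,\cE\bigl(\sqrt K+\sqrt{L_u}\bigr).
\]
In particular, $\Gap(\hat C)\le\cR(\cE)+K\delta_T$ for all $\alpha\in(0,1)$ simultaneously.
\end{theorem}

The dimension enters only through $K$, $L_u$, $\cE$ and $\delta_T$. When $\cE=0$ we may take $\kappa=\sqrt{2/\pi}$, and the FCP set has gap at most $\sqrt{2/\pi}\,\Li\delta_T$ in place of~\eqref{eq:old}. That special case is elementary. The substance of the theorem is the case $\cE>0$, which cannot be reached through the total variation distance between $q$ and $\hat q$. Indeed, that distance need not tend to zero with $\cE$ (Remark~\ref{rem:tv}).

\begin{remark}[Finitely many simulations]
Suppose $\hat r$ is replaced by the $k$-th smallest of $N$ independent simulated scores, with $k=\lceil(1-\alpha)(N+1)\rceil\le N$. The mean of $\hat F$ at this order statistic is $k/(N+1)$. By~\eqref{eq:main}, the bound on the gap grows by at most $1/(N+1)$, where coverage is averaged over the simulation.
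\end{remark}

The function $x\mapsto\cR(\sqrt x)$ is increasing and concave. Hence any bound on the expected excess loss of a uniformly Lipschitz estimator gives a bound on the expected gap. We give one that needs no mixing.

\begin{assumption}[Stationarity]\label{a:stat}
The process $(z_i,\hat\epsilon_i)_{i\in\mathbb Z}$ is strictly stationary, $\E\|\hat\epsilon_1\|^2<\infty$, and $\cF_i=\sigma(z_j,\hat\epsilon_{j-1}:j\le i)$.
\end{assumption}

Take $\Delta_{T+1}=0$. Let $\cU$ be a finite class of guided fields $v_t(x\mid z)$, each satisfying Assumption~\ref{a:lip} with the same $L_u$ for every $z$. An example is a network, encoder included, with bounded and quantized weights. Define
\[
\ell_i(v)=\int_0^1\E_{X_0}\bigl\|v_t(t\hat\epsilon_i+(1-t)X_0\mid z_i)-(\hat\epsilon_i-X_0)\bigr\|^2dt,\qquad \ell_i^*=\max_{v\in\cU}\ell_i(v).
\]
Fix $\Lambda>0$ and put $\bar\ell_i=\ell_i\ind\{\ell_i^*\le\Lambda\}$. For $0\le j\le T$, let $v^{(j)}$ be the average of the fields $v\in\cU$ with weights proportional to $\exp(-\frac1{2\Lambda}\sum_{i=T-j+1}^T\bar\ell_i(v))$. The trained field is the progressive mixture~\cite{catoni} $\hat u=\frac1{T+1}\sum_{j=0}^Tv^{(j)}(\cdot\mid z_{T+1})$. It satisfies Assumption~\ref{a:lip}.

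\begin{corollary}[Conditional coverage bound under stationarity alone]\label{cor:train}
Suppose Assumption~\ref{a:stat} holds and $\E\ell_1^*<\infty$. Let $K$ be a deterministic constant for which $\hat u$ satisfies Assumption~\ref{a:cdf} almost surely; $K=e^{8L_ud}$ is always valid. Then $\E\,\Gap(\hat C)\le\cR(\rho_T)$, where
\[
\rho_T^2=\min_{v\in\cU}\E\,\cE^2(v)+\frac{2\Lambda\log|\cU|}{T+1}+\E\bigl[\ell_1^*\ind\{\ell_1^*>\Lambda\}\bigr].
\]
\end{corollary}

Suppose the residuals are sub-Gaussian and $\|v_t(0\mid z)\|$ is uniformly bounded. Then $\ell_1^*$ is sub-exponential, and a suitable $\Lambda\asymp\log T$ makes the last term $O(1/T)$. If $\cU$ contains the exact field, the expected gap is $O(\log T\sqrt{\log(2|\cU|)/T})$. This rate includes the cost of training the flow. The rate $(\log T)^{2/3}T^{-1/3}$ of~\cite[Corollary 4.12]{fcp} excludes that cost and requires summable mixing coefficients.

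\subsection{Lower Bounds}

Fix the past, take $\Delta_{T+1}=0$, and let $C$ be any prediction set. It may depend on the past in any way, and it may use independent randomness. Let $\phi(x)$ be the probability that $C$ contains $\hat y_{T+1}+x$. We measure its randomness by $\eta=\hat q(\phi(1-\phi))$, which is half the expected $\hat q$-mass on which two independent draws of the set disagree. A non-randomized set has $\eta=0$.

\begin{theorem}[Lower bound for every prediction set]\label{thm:lower}
Let $\hat u$ be the exact field of $\cN(0,\nu^2I_d)$, with $d\ge1$ and $0<\nu\le1$. Let $\varepsilon>0$, and suppose $\zeta:=\varepsilon/\sqrt\nu+\eta\le\alpha^2(1-\alpha)^2/400$. Then there is a conditional law $q$ with $\frac12\le dq/d\hat q\le\frac32$ and $\cE\le\varepsilon$ under which
\[
\Gap(C)\ge\frac\varepsilon6\sqrt{\frac{\alpha(1-\alpha)}{\nu}\log\frac1\zeta}.
\]
\end{theorem}

For this field we may take $L_u=1/\nu$ and $K=2/\nu$. So for $\eta=0$, Theorems~\ref{thm:main} and~\ref{thm:lower} agree up to a factor depending only on $\alpha$, uniformly in $\varepsilon$, $\nu$ and $d$. The law $q$ is chosen after the past is fixed, as the setting of Theorem~\ref{thm:main} permits. The lower bound therefore concerns the dependence on $\cE$, and not the rate in $T$ of Corollary~\ref{cor:train}.

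The dependence on $\eta$ is also attained, by perturbing the radius.

\begin{proposition}[Randomized radius]\label{prop:rand}
Under the assumptions of Theorem~\ref{thm:main}, let $\tau>0$ satisfy $3\cE/\sqrt K\le\tau\le1/(5L_u)$. Let $U$ be uniform on $[0,1]$, and choose $r$ with $\E_U\hat F(\Li(r+\tau U))=1-\alpha$. Then $C=C(\Li(r+\tau U))$ has $\eta\le9K\tau/4$ and
\[
\Gap(C)\le\cE\Bigl(6\sqrt{K\log\tfrac1{5L_u\tau}}+12\sqrt K+\sqrt{5L_u}\Bigr)+K\delta_T .
\]
\end{proposition}

Finally, we show that the radius of FCP does have to be changed.

\begin{theorem}[Exact rate of the FCP radius]\label{thm:fixed}
\textup{(a)} Under Assumptions~\ref{a:lip} and~\ref{a:est}, $\sup_r|F(r)-\chi_d(r)|\le2(\Li\cE)^{2/3}$ and
\[
\Gap(C(r_{1-\alpha}))\le2(\Li\cE)^{2/3}+\sqrt{2/\pi}\,\Li\delta_T .
\]
\textup{(b)} For all $d$ and $\alpha$ there is $c>0$ such that the following holds for all small $\varepsilon>0$. There are i.i.d.\ data and a guided field with $L_u=3$, $\kappa=6$, $\delta_T=0$ and $\cE\le\varepsilon$, for which every radius $\varrho$ computed from the first $T$ observations has $\Gap(C(\varrho))\ge c\,\varepsilon^{2/3}$ with probability at least $1/2$.
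\end{theorem}

Part (b) covers both the FCP radius and the split conformal radius, for every $T$. On the same instances, $\hat C$ has gap $O(\varepsilon\sqrt{\log(1/\varepsilon)})$. The correction to the radius is small: part (a) and Theorem~\ref{thm:main} show that $\hat C$ is the FCP set at a nominal level within $\cR(\cE)+2(\Li\cE)^{2/3}$ of $1-\alpha$.

\section{Conclusion}

An excess flow matching loss $\cE^2$ certifies conditional coverage up to an error of order $\cE\sqrt{\log(1/\cE)}$, under arbitrary temporal dependence. This order is optimal for non-randomized sets, and the sets of FCP attain it once their radius is calibrated by the stochastic sampler. Our analysis treats the ODE and the SDE as solved exactly, and we have not evaluated the method on data. Discretization error remains to be studied, as does a better general bound on $\kappa$ than that of Lemma~\ref{lem:reg}.

\appendix
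\section{Proofs}\label{app}

Except in Corollary~\ref{cor:train} and Theorem~\ref{thm:fixed}(b), we condition on $\cF_{T+1}$, so that $q$ and $\hat u$ are fixed. Put
\[
b_t(v)=2t\,\hat u_t(v/t),\qquad \varsigma_t=\sqrt{2t(1-t)},\qquad \tau_0=\frac1{5L_u},\qquad \kappa_0=\sqrt{2/\pi}.
\]
The drift $b_t$ is $2L_u$-Lipschitz, $b_t(0)$ is bounded, and $e^{2L_u\tau_0}=e^{2/5}<3/2$. For a continuous path $\omega$, the equation
\begin{equation}\label{eq:path}
V_t=\int_0^tb_s(V_s)\,ds+\int_0^t\varsigma_s\,d\omega_s
\end{equation}
has a unique solution, where the last integral is defined by integration by parts. Let $\Xi(\omega)$ be its value at $t=1$. Under Wiener measure $\mathbb W$, the law of $\Xi$ is $\hat q$. We denote the canonical filtration by $\cG_t$.

Every chi density is bounded by $\kappa_0$. This is immediate for one degree of freedom. For $k\ge2$ degrees the maximum is $\sqrt2\,x^xe^{-x}/\Gamma(x+\frac12)$ with $x=(k-1)/2$, which is at most $\sqrt{e/(2\pi)}$ by Stirling's lower bound. The bound extends to non-central chi densities, since they are Poisson mixtures of central ones.

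\begin{proof}[\textbf{Proof of Lemma~\ref{lem:reg}}]
Let $M_t=\int_0^t\varsigma_s\,dB_s$, $c(t)=\int_0^t\varsigma_s^2\,ds$, and $a=\sqrt{c(\tau_0)}\ge\tau_0/2$. Put $\xi=M_{\tau_0}/a\sim\cN(0,I_d)$. The Gaussian process $M'_t=M_t-c(t\wedge\tau_0)\xi/a$ is uncorrelated with $\xi$, hence independent of it.

Fix $M'$ and change $\xi$ by a vector $h$. By Gronwall's inequality, the change $\delta V_t$ in the solution satisfies $\|\delta V_t\|\le ae^{2L_ut}\|h\|$. Therefore
\[
\|\delta V_{\tau_0}-ah\|\le(e^{2L_u\tau_0}-1)a\|h\|\le a\|h\|/2 .
\]
After time $\tau_0$ the two solutions have the same noise increments, so $\|\delta V_1\|\ge e^{-2L_u}\|\delta V_{\tau_0}\|$. Both $\psi_1$ and $\psi_1^{-1}$ are $e^{L_u}$-Lipschitz. Hence the map $\Psi:\xi\mapsto\psi_1^{-1}(\hat V_1)$ is bi-Lipschitz, with lower constant $m_-=ae^{-3L_u}/2$ and upper constant $m_+=ae^{3L_u}\ge1$.

By the area formula, the density of $\Psi(\xi)$ at $x$ is at most
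\[
m_-^{-d}(2\pi)^{-d/2}\exp\bigl(-\|x-\Psi(0)\|^2/(2m_+^2)\bigr).
\]
This is $(m_+/m_-)^d$ times the density of $\cN(\Psi(0),m_+^2I_d)$. So $\|\Psi(\xi)\|$ has density at most $(2e^{6L_u})^d\kappa_0/m_+\le e^{7L_ud}$. Averaging over $M'$ proves the bound on $\hat F$. It also shows that $\hat q$ has a density, because $\psi_1$ is a diffeomorphism.
\end{proof}

The next lemma is the stochastic localization description of diffusion sampling~\cite{montanari}, written in our coordinates.

\begin{lemma}[The true law solves the exact SDE]\label{lem:true}
On some filtered space there are a Brownian motion $B$ and a continuous adapted process $V$ such that $V_0=0$, $V_t/t$ has the law of $X_t$ for $0<t\le1$, and
\[
dV_t=2t\,u_t(V_t/t)\,dt+\varsigma_t\,dB_t .
\]
\end{lemma}

\begin{proof}
Take $\xi\sim q$ and an independent Brownian motion $W$, and let $O_s=s\xi+W_s$. The bridge $(O_r-rO_s/s)_{r\le s}$ is independent of $(\xi,O_s)$, so $\E[\xi\mid O_r,r\le s]=\E[\xi\mid O_s]$. By the innovation theorem~\cite[Theorem 7.12]{ls}, $\bar W_s=O_s-\int_0^s\E[\xi\mid O_r]\,dr$ is a Brownian motion in the filtration of $O$.

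Put $s(t)=t^2/(1-t)^2$ and $V_t=(1-t)^2O_{s(t)}$. Then $V_t/t=t\xi+(1-t)W_{s(t)}/\sqrt{s(t)}$. Thus $(\xi,V_t/t)$ has the law of $(X_1,X_t)$, and $V_t\to\xi$ almost surely as $t\to1$. Since $X_1=X_t+(1-t)(X_1-X_0)$, we have
\[
\E[\xi\mid O_{s(t)}]=V_t/t+(1-t)u_t(V_t/t).
\]
Define a Brownian motion $B$ by $d\bar W_{s(t)}=\sqrt{s'(t)}\,dB_t$, where $s'(t)=2t/(1-t)^3$. The product rule gives
\[
dV_t=-\frac{2V_t}{1-t}\,dt+\frac{2t}{1-t}\Bigl(\frac{V_t}t+(1-t)u_t(V_t/t)\Bigr)dt+\varsigma_t\,dB_t,
\]
which is the claim on $[0,1)$. It extends to $t=1$ because $\E\|u_t(X_t)\|^2\le\E\|X_1-X_0\|^2$.
\end{proof}

We next show that little of the variance of a test function is created near $t=1$. The proof applies the rotation argument of Maurey and Pisier~\cite{pisier} on path space. The result is an analogue of Ledoux's bound on noise sensitivity by perimeter~\cite{ledoux}.

\begin{lemma}[Remaining variance]\label{lem:var}
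Let $\phi:\R^d\to[0,1]$ be Lipschitz, and let $\mathsf v(t)=\E_{\mathbb W}\mathrm{Var}(\phi(\Xi)\mid\cG_t)$. Then $\mathsf v(t)\le1/4$ for all $t$, and
\[
\mathsf v(t)\le(1-t)\,\hat q(\|\nabla\phi\|)\qquad\text{whenever }1-t\le\tau_0 .
\]
\end{lemma}

\begin{proof}
The first bound holds because $0\le\phi\le1$. For the second, let $N_s=\int_t^s\varsigma_r\,d\omega_r$ for $s\ge t$, and let $N'$ be a copy independent of $\omega$. For $\theta\in[0,\pi/2]$, let $V^\theta$ solve~\eqref{eq:path} up to time $t$ and then continue with noise $N\cos\theta+N'\sin\theta$. Each $V_1^\theta$ has law $\hat q$. Given $\cG_t$, the variables $V_1^0$ and $V_1^{\pi/2}$ are i.i.d. Hence
\[
\mathsf v(t)=\tfrac12\E\bigl(\phi(V_1^0)-\phi(V_1^{\pi/2})\bigr)^2\le\tfrac12\E\bigl|\phi(V_1^0)-\phi(V_1^{\pi/2})\bigr| .
\]

Differentiating the pathwise equation in $\theta$ gives $\partial_\theta V_1^\theta=\int_t^1J_s\,d\bar N_s$. Here $\bar N=-N\sin\theta+N'\cos\theta$, and $J_s$ is the transition matrix from $s$ to $1$ of the linear ODE with coefficient $\nabla b_r(V^\theta_r)$. We have $\|J_s\|_{\rm op}\le e^{2L_u\tau_0}\le3/2$ and $\int_t^1\varsigma_s^2\,ds\le(1-t)^2$. For fixed $\theta$, the process $\bar N$ is independent of $V^\theta$. So, given $V^\theta$, the vector $\partial_\theta V_1^\theta$ is centered Gaussian with covariance at most $\frac94(1-t)^2I_d$.

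Since $\hat q$ has a density, $\phi$ is almost surely differentiable at $V_1^\theta$. Therefore
\[
\mathsf v(t)\le\frac12\int_0^{\pi/2}\E\bigl|\nabla\phi(V_1^\theta)\cdot\partial_\theta V_1^\theta\bigr|\,d\theta\le\frac\pi4\sqrt{\frac2\pi}\cdot\frac32\,(1-t)\,\hat q(\|\nabla\phi\|).
\]
The numerical factor is less than $1$.
\end{proof}

The main step compares $q$ and $\hat q$ through a hybrid law, which follows the exact drift until time $1-\tau$ and the trained drift afterwards. Pairing a drift error with the sensitivity of a test function is a classical idea, used for generative models in~\cite{mimikos}. See also~\cite{giap} on score error in metrics weaker than total variation. We need a bound involving only the $L^1$ norm of the gradient, and only under $\hat q$. This is part (c).

\begin{lemma}[Hybrid law]\label{lem:hybrid}
For $0<\tau\le\tau_0$, there is a coupling of $X\sim q$ with a variable $\tilde X$, of law $\tilde q$, such that
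\begin{itemize}
\item[\textup{(a)}] $\E\|X-\tilde X\|^2\le9\tau\cE^2$;
\item[\textup{(b)}] $\KL(\tilde q\,\|\,\hat q)\le\cE^2/\tau$;
\item[\textup{(c)}] every Lipschitz $\phi:\R^d\to[0,1]$ satisfies
\[
|\tilde q(\phi)-\hat q(\phi)|\le\cE\sqrt{5L_u+4\,\hat q(\|\nabla\phi\|)\log(\tau_0/\tau)+\cE^2/\tau^2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take $V$ and $B$ from Lemma~\ref{lem:true}. Put $D_t=(u_t-\hat u_t)(V_t/t)$, so that $\E\int_0^1\|D_t\|^2dt=\cE^2$. Define
\[
\tilde B_t=B_t+\int_0^{t\wedge(1-\tau)}\sqrt{\frac{2s}{1-s}}\,D_s\,ds,\qquad X=V_1,\qquad\tilde X=\Xi(\tilde B).
\]

(a) We have $\varsigma_t\sqrt{2t/(1-t)}=2t$. So $V$ solves~\eqref{eq:path} driven by $\tilde B$, with an additional drift $2tD_t$ on $[1-\tau,1]$ only. Gronwall's inequality gives $\|X-\tilde X\|\le3\int_{1-\tau}^1\|D_t\|\,dt$. The Cauchy--Schwarz inequality yields (a).

(b) We use F\"ollmer's inequality~\cite[Proposition 1]{lehec}: for a progressively measurable drift $\vartheta$, the law of $B+\int_0^\cdot\vartheta_s\,ds$ has KL divergence at most $\frac12\E\int\|\vartheta_s\|^2ds$ from $\mathbb W$. Thus the law $\tilde{\mathbb W}$ of $\tilde B$ satisfies
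\begin{equation}\label{eq:kl}
\KL(\tilde{\mathbb W}\,\|\,\mathbb W)\le\E\int_0^{1-\tau}\frac t{1-t}\|D_t\|^2dt\le\cE^2/\tau .
\end{equation}
Applying the map $\Xi$ cannot increase the divergence, which proves (b).

(c) We first show how to move certain expectations from $\mathbb W$ to $\tilde{\mathbb W}$. Let $A=\int_0^1a_t\,dt$, where $a\ge0$ is predictable and $\E_{\mathbb W}[\int_t^1a_s\,ds\mid\cG_t]\le m$ for every $t$. As in Khasminskii's lemma, write $A^k=k!\int_{t_1<\dots<t_k}a_{t_1}\cdots a_{t_k}$ and condition successively at $t_{k-1},\dots,t_1$. This gives $\E_{\mathbb W}A^k\le k!\,m^{k-1}\E_{\mathbb W}A$. Summing the series, $\E_{\mathbb W}e^{A/(2m)}\le1+\E_{\mathbb W}A/m$. The entropy inequality $\E_{\tilde{\mathbb W}}G\le\KL(\tilde{\mathbb W}\|\mathbb W)+\log\E_{\mathbb W}e^G$ and~\eqref{eq:kl} now give
\begin{equation}\label{eq:transfer}
\E_{\tilde{\mathbb W}}A\le2\,\E_{\mathbb W}A+2m\,\cE^2/\tau .
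\end{equation}

By It\^o's representation theorem, there is a predictable $H$ such that
\begin{equation}\label{eq:ito}
\phi(\Xi(\omega))=\hat q(\phi)+\int_0^1H_t(\omega)\cdot d\omega_t\qquad\mathbb W\text{-a.s.}
\end{equation}
Moreover, $\E_{\mathbb W}[\int_t^1\|H_s\|^2ds\mid\cG_t]=\mathrm{Var}(\phi(\Xi)\mid\cG_t)\le1/4$. By~\eqref{eq:kl} we have $\tilde{\mathbb W}\ll\mathbb W$, so~\eqref{eq:ito} remains true with the semimartingale $\tilde B$ in place of $\omega$. To see this, approximate $H$ by simple processes, and note that convergence in probability passes from $\mathbb W$ to $\tilde{\mathbb W}$.

Applying~\eqref{eq:transfer} with $a_t=\|H_t\|^2$ shows that $\E\int_0^1\|H_t(\tilde B)\|^2dt<\infty$. So the integral against $B$ has mean zero, and
\[
|\tilde q(\phi)-\hat q(\phi)|=\Bigl|\E\int_0^{1-\tau}\sqrt{\frac{2t}{1-t}}\,H_t(\tilde B)\cdot D_t\,dt\Bigr|\le\cE\sqrt{\E_{\tilde{\mathbb W}}A},
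\quad\text{where }A=\int_0^{1-\tau}\frac{2t}{1-t}\|H_t\|^2dt .
\]
This $A$ satisfies the hypothesis of~\eqref{eq:transfer} with $m=1/(2\tau)$. Hence $\E_{\tilde{\mathbb W}}A\le2\E_{\mathbb W}A+\cE^2/\tau^2$.

Finally, $2t/(1-t)=\int_0^t2(1-s)^{-2}ds$. Use Fubini's theorem, split the integral at $1-\tau_0$, and apply Lemma~\ref{lem:var}:
\[
\E_{\mathbb W}A\le\int_0^{1-\tau}\frac{2\,\mathsf v(s)}{(1-s)^2}\,ds\le\frac1{2\tau_0}+2\,\hat q(\|\nabla\phi\|)\log\frac{\tau_0}\tau .
\]
Since $1/\tau_0=5L_u$, this proves (c).
\end{proof}

Let $\bar S=S/\Li$. This function is $1$-Lipschitz, and its CDF is $K$-Lipschitz under at least one of $q$ and $\hat q$. For $\tau>0$ and $r\in\R$, define the ramp
\[
\phi_r(x)=\min\{1,(r+\tau-\bar S(x))_+/\tau\},\qquad\text{so that}\qquad\ind\{\bar S\le r\}\le\phi_r\le\ind\{\bar S\le r+\tau\}.
\]

\begin{lemma}[Error on ramps]\label{lem:ramp}
Under Assumptions~\ref{a:lip} and~\ref{a:cdf}, let $\tau>0$ satisfy $3\cE/\sqrt K\le\tau\le\tau_0$. Then for every $r$ we have $\hat q(r\le\bar S\le r+\tau)\le9K\tau$ and
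\[
|q(\phi_r)-\hat q(\phi_r)|\le\cE\Bigl(6\sqrt{K\log(\tau_0/\tau)}+12\sqrt K+\sqrt{5L_u}\Bigr).
\]
\end{lemma}

\begin{proof}
Note that $\cE^2/\tau\le K\tau/9$. By Lemma~\ref{lem:hybrid}(a) and Markov's inequality,
\begin{equation}\label{eq:markov}
\PP(\|X-\tilde X\|>\tau)\le9\cE^2/\tau\le\min\{K\tau,\,3\cE\sqrt K\}.
\end{equation}
The squared Hellinger distance is at most the KL divergence. So Lemma~\ref{lem:hybrid}(b) gives $(\sqrt{\tilde q(E)}-\sqrt{\hat q(E)})^2\le K\tau/9$ for every Borel set $E$, and hence
\begin{equation}\label{eq:hell}
\tilde q(E)\le2\hat q(E)+2K\tau/9,\qquad\hat q(E)\le2\tilde q(E)+2K\tau/9 .
\end{equation}

Let $I=\{r\le\bar S\le r+\tau\}$ and $I'=\{r-\tau\le\bar S\le r+2\tau\}$. We claim that
\[
\hat q(I)\le9K\tau,\qquad\tilde q(I')\le7K\tau .
\]
If $\hat F$ is $\kappa$-Lipschitz, then $\hat q(I)\le K\tau$ and $\hat q(I')\le3K\tau$, and~\eqref{eq:hell} gives the claim. If $F$ is $\kappa$-Lipschitz, then~\eqref{eq:markov} gives $\tilde q(I)\le3K\tau+K\tau$ and $\tilde q(I')\le5K\tau+K\tau$, and~\eqref{eq:hell} again gives the claim.

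Since $\|\nabla\phi_r\|\le\ind_I/\tau$ almost everywhere, we get $\hat q(\|\nabla\phi_r\|)\le9K$. Lemma~\ref{lem:hybrid}(c) then yields
\[
|\tilde q(\phi_r)-\hat q(\phi_r)|\le\cE\Bigl(\sqrt{5L_u}+6\sqrt{K\log(\tau_0/\tau)}+\sqrt K/3\Bigr).
\]
If $\|X-\tilde X\|\le\tau$ and $\tilde X\notin I'$, then $\phi_r(X)=\phi_r(\tilde X)$. By the Cauchy--Schwarz inequality,
\[
|q(\phi_r)-\tilde q(\phi_r)|\le\PP(\|X-\tilde X\|>\tau)+\frac1\tau\sqrt{\E\|X-\tilde X\|^2\;\tilde q(I')}\le(3+3\sqrt7)\,\cE\sqrt K .
\]
Add the two bounds and use $1/3+3+3\sqrt7<12$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We first show that $\sup_r|F(r)-\hat F(r)|\le\cR(\cE)$. If $\cE=0$, Lemma~\ref{lem:hybrid}(a,b) gives $q=\hat q$. So assume $\cE>0$, and put $\tau=3\cE/\sqrt K$.

Suppose $\tau\le\tau_0$, and let $\Theta$ be the bound on ramps in Lemma~\ref{lem:ramp}. For every $r$,
\[
\hat q(\bar S\le r-\tau)-\Theta\le q(\bar S\le r)\le\hat q(\bar S\le r+\tau)+\Theta,
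\]
and the same holds with $q$ and $\hat q$ exchanged. One of the two CDFs is $K$-Lipschitz, so
\begin{equation}\label{eq:ks}
\sup_r|F(r)-\hat F(r)|\le\Theta+K\tau=\cE\Bigl(6\sqrt{K\log(\tau_0/\tau)}+15\sqrt K+\sqrt{5L_u}\Bigr).
\end{equation}
We have $\log(\tau_0/\tau)\le\frac12\log(1+K/(L_u^2\cE^2))$ and $6/\sqrt2<5$. So the right side is at most $\cR(\cE)$.

Suppose instead $\tau>\tau_0$. Then $K'=(15L_u\cE)^2$ exceeds $K$, so Assumption~\ref{a:cdf} also holds with $K'$. As $3\cE/\sqrt{K'}=\tau_0$, we may apply~\eqref{eq:ks} with $K'$ and obtain the bound $(15\cE\sqrt{L_u})^2+\cE\sqrt{5L_u}$. The distance between two CDFs is at most $1$, and $\min\{1,x^2+y\}\le x+y$ for $x,y\ge0$. So the distance is at most $18\cE\sqrt{L_u}\le\cR(\cE)$.

Finally, $|S(\hat\epsilon_{T+1})-S(\epsilon_{T+1})|\le\Li\delta_T$. Hence the conditional coverage of $C(r)$ lies between $F(r-\Li\delta_T)$ and $F(r+\Li\delta_T)$. Whichever of $F$ and $\hat F$ is $\kappa$-Lipschitz, both numbers are within $\cR(\cE)+K\delta_T$ of $\hat F(r)$. This proves~\eqref{eq:main}. Taking $r=\hat r$ and using Lemma~\ref{lem:reg} bounds the gap.
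\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:train}}]
We use the standard analysis of exponential weights~\cite{cbl}. The loss $\ell_i(v)$ is the squared Hilbert norm of an affine function of $v$. The map $x\mapsto e^{-\|x\|^2/(2\Lambda)}$ is concave on $\{\|x\|^2\le\Lambda\}$. So $e^{-\bar\ell_i/(2\Lambda)}$ is concave on the convex hull of $\cU$.

Let $W_i=\sum_{v\in\cU}\exp(-\frac1{2\Lambda}\sum_{j=1}^i\bar\ell_j(v))$, and let $v_i$ be the exponentially weighted average based on observations $1,\dots,i-1$. Concavity gives $e^{-\bar\ell_i(v_i)/(2\Lambda)}\ge W_i/W_{i-1}$. Multiplying over $i$, we obtain for every $v\in\cU$
\[
\sum_{i=1}^{T+1}\bar\ell_i(v_i)\le\sum_{i=1}^{T+1}\bar\ell_i(v)+2\Lambda\log|\cU| .
\]
By stationarity, $\E\bar\ell_{T+1}(v^{(j)})=\E\bar\ell_{j+1}(v_{j+1})$. The losses are convex, and in particular $\ell_{T+1}(\hat u)\le\ell^*_{T+1}$. It follows that
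\[
\E\ell_{T+1}(\hat u)\le\E\ell_{T+1}(v)+\frac{2\Lambda\log|\cU|}{T+1}+\E\bigl[\ell_1^*\ind\{\ell_1^*>\Lambda\}\bigr].
\]
For any $\cF_{T+1}$-measurable field $v$, the conditional mean $\E[\ell_{T+1}(v)\mid\cF_{T+1}]$ equals $\cE^2(v)$ plus an integrable term that does not depend on $v$. Hence $\E\,\cE^2(\hat u)\le\rho_T^2$. For $c>0$ the function $x\mapsto x\log(1+c/x)$ is increasing and concave, and therefore so is $x\mapsto\cR(\sqrt x)$. Theorem~\ref{thm:main} and Jensen's inequality finish the proof.
\end{proof}

For the lower bound, let $\hat u$ be the exact field of $\mu=\cN(0,\nu^2I_d)$. Its flow is $\psi_t(x)=c_tx$ with $c_t^2=\nu^2t^2+(1-t)^2$. We have $|\dot c_t/c_t|\le1/\nu$ and $c_t\ge\nu/\sqrt2$, and $\hat q=\mu$ by Lemma~\ref{lem:true}. This justifies $L_u=1/\nu$ and $K=2/\nu$. For $g\in L^2(\mu)$, let $g_k$ be its component of Hermite degree $k$. Let $P_\rho g(x)=\E\,g(\rho x+\sqrt{1-\rho^2}\,G)$ with $G\sim\mu$, so that $P_\rho g=\sum_k\rho^kg_k$.

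\begin{lemma}[Excess loss of a perturbed Gaussian]\label{lem:hermite}
If $q=(1+g)\mu$ with $\mu(g)=0$ and $|g|\le1/2$, then
\[
\cE^2\le\frac{\pi\nu}2\sum_{k\ge1}\frac{\mu(g_k^2)}{\sqrt k}.
\]
\end{lemma}

\begin{proof}
Put $\sigma=(1-t)/t$, so that $X_t/t=X_1+\sigma X_0$. Let $q_\sigma$ and $\mu_\sigma$ be the densities of this variable when $X_1\sim q$ and $X_1\sim\mu$, respectively. Gaussian conditioning gives
\[
Q_\sigma(y):=q_\sigma(y)/\mu_\sigma(y)=1+P_\rho g(\rho y)\ge\tfrac12,\qquad\rho=\nu/\sqrt{\nu^2+\sigma^2}.
\]
By Tweedie's formula, $\E[X_1\mid X_t=ty]=y+\sigma^2\nabla\log q_\sigma(y)$. Therefore $(u_t-\hat u_t)(ty)=\sigma^2\nabla\log Q_\sigma(y)/(1-t)$. Since $|dt|/(1-t)^2=|d\sigma|/\sigma^2$,
\[
\cE^2=\int_0^\infty\sigma^2\int\frac{\|\nabla Q_\sigma\|^2}{Q_\sigma}\,\mu_\sigma\,dy\,d\sigma\le2\sum_{k\ge1}\mu(g_k^2)\int_0^\infty\frac{k\sigma^2\rho^{2k}}{\nu^2+\sigma^2}\,d\sigma .
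\]
Substitute $\sigma=\nu z$ and integrate by parts. Twice the last integral equals
\[
2k\nu\int_0^\infty\frac{z^2\,dz}{(1+z^2)^{k+1}}=\nu\int_0^\infty\frac{dz}{(1+z^2)^k}\le\nu\int_0^\infty\frac{dz}{1+kz^2}=\frac{\pi\nu}{2\sqrt k}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:tv}
Take $g(x)=\frac12\sin(nx^{(1)})$, where $x^{(1)}$ is the first coordinate, and let $n\to\infty$. Each $\mu(g_k^2)$ tends to zero, and their sum is at most $1/4$. So $\cE\to0$, while the total variation distance $\frac12\mu(|g|)$ between $q$ and $\hat q$ tends to $1/(2\pi)$.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $\beta=\alpha(1-\alpha)$, $p=\mu(\phi)$, $\bar\varepsilon=\varepsilon/\sqrt\nu$, and $\theta_0=\sqrt\zeta\le\beta/20\le1/80$. The coverage under $q$ is $q(\phi)$. The claimed lower bound is at most $\zeta\sqrt{\log(1/\zeta)}\le\theta_0<\beta/2$. So if $|p-(1-\alpha)|\ge\beta/2$, we can take $q=\mu$. Otherwise $p(1-p)\ge\beta/2$, which we now assume.

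We first show that $\phi$ is sensitive to noise at every scale, using the subadditivity argument of Kindler and O'Donnell~\cite{kindler}. Let $G,G'\sim\mu$ be independent, let $G_\theta=G\cos\theta+G'\sin\theta$, and put
\[
N(\theta)=\E[\phi(G)(1-\phi(G_\theta))]=p-\sum_{k\ge0}\cos^k\theta\;\mu(\phi_k^2).
\]
Here $\phi_k$ is the Hermite component of degree $k$. The function $N$ is nondecreasing on $[0,\pi/2]$, and $N(\pi/2)=p(1-p)$. For $a,b,c\in[0,1]$ we have $a(1-c)\le a(1-b)+b(1-c)$. With rotation invariance, this gives $N(\theta+\theta')\le N(\theta)+N(\theta')$. For $0<\theta\le1$, take $n=\lceil\pi/(2\theta)\rceil\le\pi/\theta$. Then
\[
N(\theta)\ge N\Bigl(\frac\pi{2n}\Bigr)\ge\frac{p(1-p)}n\ge\frac{\beta\theta}{2\pi}.
\]

Next we add up perturbations over these scales. Define
\[
g=\int_{\theta_0}^1(\phi-P_{\cos\theta}\phi)\frac{d\theta}{\theta^2},\qquad J=\mu(\phi g).
\]
Then $\mu(g)=0$, $|g|\le1/\theta_0$, and $g_k=m_k\phi_k$, where
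\[
0\le m_k=\int_{\theta_0}^1(1-\cos^k\theta)\frac{d\theta}{\theta^2}\le\int_0^\infty\min\{1,k\theta^2/2\}\frac{d\theta}{\theta^2}=\sqrt{2k}.
\]
Since $\eta/\theta_0\le\theta_0\le\beta/20$ and $\log(1/\theta_0)\ge4$,
\[
J=\int_{\theta_0}^1(N(\theta)-\eta)\frac{d\theta}{\theta^2}\ge\frac\beta{2\pi}\log\frac1{\theta_0}-\frac\beta{20}\ge\frac\beta8\log\frac1{\theta_0}=\frac\beta{16}\log\frac1\zeta\ge\frac\beta2 .
\]

Let $\lambda=2\bar\varepsilon/(3\sqrt J)$. Since $\bar\varepsilon\le\theta_0^2$, we have $|\lambda g|\le\frac23\theta_0\sqrt{2/\beta}<1/2$. So $q_\pm=(1\pm\lambda g)\mu$ are probability laws with the required density ratio. By Lemma~\ref{lem:hermite} and the identity $J=\sum_km_k\mu(\phi_k^2)$, both satisfy
\[
\cE^2\le\frac{\pi\nu}2\lambda^2\sum_{k\ge1}\frac{m_k^2}{\sqrt k}\,\mu(\phi_k^2)\le\frac{\pi\nu}{\sqrt2}\lambda^2J=\frac{4\pi}{9\sqrt2}\,\varepsilon^2<\varepsilon^2 .
\]
Their coverages are $p\pm\lambda J$. One of these differs from $1-\alpha$ by at least
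\[
\lambda J=\tfrac23\bar\varepsilon\sqrt J\ge\tfrac16\bar\varepsilon\sqrt{\beta\log(1/\zeta)}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rand}}]
The inclusion probability of the set is the ramp $\phi_r$ of Lemma~\ref{lem:ramp}, and $\hat q(\phi_r)=1-\alpha$. The conditional coverage lies between $q(\phi_{r-\delta_T})$ and $q(\phi_{r+\delta_T})$. At least one of $r\mapsto q(\phi_r)$ and $r\mapsto\hat q(\phi_r)$ is $K$-Lipschitz, so Lemma~\ref{lem:ramp} gives the bound on the gap. It also gives $\eta\le\frac14\hat q(r\le\bar S\le r+\tau)\le9K\tau/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fixed}}]
(a) Let $S_t(x)=\|\psi_t^{-1}(x)\|$ and $\Theta=\sup_{t,r}|\PP(S_t(X_t)\le r)-\chi_d(r)|$. Where $S_t\ne0$, we have $\partial_tS_t+\nabla S_t\cdot\hat u_t=0$. Let $\varphi:\R\to[0,1]$ decrease linearly from $1$ to $0$ on an interval of length $a$, and be constant on either side of it.

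The path $s\mapsto\varphi(S_s(X_s))$ is absolutely continuous. For $s<1$ the variable $X_s$ has a density, so the chain rule applies almost surely. Conditioning $X_1-X_0$ on $X_s$ gives
\[
\E\varphi(S_t(X_t))-\E\varphi(\|X_0\|)=\int_0^t\E\bigl[\varphi'(S_s(X_s))\,\nabla S_s(X_s)\cdot(u_s-\hat u_s)(X_s)\bigr]ds .
\]
The variable $S_s(X_s)$ lies in an interval of length $a$ with probability at most $\kappa_0a+2\Theta$. Bound each indicator $\ind\{\,\cdot\le r\}$ above and below by functions $\varphi$ of this form. The Cauchy--Schwarz inequality then gives
\[
\Theta\le\frac{\kappa_0a}2+\frac{\Li\cE}a\sqrt{\kappa_0a+2\Theta}.
\]
If $\Theta>0$, take $a=\Theta/\kappa_0$ to get $\Theta^3\le12\kappa_0^2\Li^2\cE^2\le8\Li^2\cE^2$. The case $t=1$ is the bound on $F-\chi_d$. The bound on the gap follows as in the last step of the proof of Theorem~\ref{thm:main}, since $\chi_d$ is $\kappa_0$-Lipschitz.

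(b) Let the residuals be i.i.d.\ $\cN(0,I_d)$, and let the guidance values $h_i$ be independent uniform signs. The exact field is $u_t(x)=(\dot c_t/c_t)x$ with $c_t^2=t^2+(1-t)^2$, and $|\dot c_t/c_t|\le1$. Put $r=r_{1-\alpha}$, $a=(\varepsilon^2/2)^{1/3}$, and $k(z)=(1-z^2)_+^2$. For $\varepsilon$ so small that $a\le r/2$, define
\[
\hat u_t(x\mid h)=u_t(x)+h\,c_t\,a\,k\Bigl(\frac{\|x\|/c_t-r}a\Bigr)\frac x{\|x\|}.
\]
The added term vanishes near $0$. Its Jacobian is symmetric, with radial eigenvalue at most $\sup|k'|<2$ and tangential eigenvalues at most $a/(r-a)\le1$ in absolute value. So Assumption~\ref{a:lip} holds with $L_u=3$. Since $c_t\le1$ and $\|X_t\|/c_t$ has CDF $\chi_d$, we have $\cE^2\le a^2\cdot2\kappa_0a\le\varepsilon^2$.

The flow is radial, and $z_t=(\|\psi_t(x)\|/c_t-r)/a$ solves $\dot z_t=h\,k(z_t)$. The map $\|x\|\mapsto\|\psi_1(x)\|$ is therefore increasing, with derivative at most $e^2$. So $F$ is Lipschitz with constant $\kappa_0e^2<6$. Since $k\ge9/16$ on $[-\frac12,\frac12]$, the solution with $z_0=0$ has $hz_1\ge1/2$.

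If $\varrho\ge r$ and $h_{T+1}=1$, the coverage of $C(\varrho)$ is thus at least $\chi_d(r+a/2)$. If $\varrho\le r$ and $h_{T+1}=-1$, it is at most $\chi_d(r-a/2)$. As $h_{T+1}$ is independent of $\varrho$, one of these cases occurs with probability at least $1/2$. Since $\chi_d'(r)>0$, the gap is then at least $c\,\varepsilon^{2/3}$ for all small $\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:exact}}]
If $\cE=0$, Lemma~\ref{lem:hybrid}(a,b) gives $q=\hat q$, and Theorem~\ref{thm:fixed}(a) gives $F=\chi_d$. Hence $\hat r=r_{1-\alpha}$. If also $\Delta_{T+1}=0$, the conditional coverage is $F(r_{1-\alpha})=1-\alpha$. Taking expectations gives the marginal statement.
\end{proof}

\end{document}
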